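# Eigenvector overlaps of the root matrix of a product of Ginibre matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of $m$ independent $N\times N$ complex Ginibre matrices can be linearized by a block-cyclic root matrix. We ask whether an eigenvalue has the same left-right eigenvector overlap in the root matrix as in the product. For all $m\ge1$ and $N\ge2$ we find the joint distribution of the overlaps of the root matrix and of all $m$ cyclic rotations of the product. For $N\to\infty$ and a randomly chosen eigenvalue, the ratio of the root overlap to the product overlap tends to one in probability if and only if $m/N\to0$. For $m$ proportional to $N$ we express the limiting joint law in the bulk through two Brownian bridges coupled by a Brownian loop on $U(2)$. For $m/N\to\infty$ the rescaled logarithm of the ratio follows Kuiper's law. The mean overlaps separate much earlier, at $m\approx3.95\ln N$.

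## I. Introduction

The overlap of a left and a right eigenvector is the squared condition number of their eigenvalue. For the complex Ginibre ensemble its mean was found in [1] and its distribution, an inverse gamma law in the bulk, in [2,3]. Related results are available for other invariant ensembles [4,5]. Products of Ginibre matrices were treated by Burda, Spisak and Vivo [6]. For a fixed number $m$ of factors and $N\to\infty$, they linearized the product as in [7,8], computed the overlap density of the resulting *root matrix* by planar diagrams, and carried it over to the product by a change of variables.

The last step treats the two overlaps as equal. They are not equal at finite $N$, since an eigenvector of the root matrix combines the eigenvectors of all $m$ cyclic rotations of the product with random weights. We ask how many factors it takes before linearization changes the conditioning of an eigenvalue, and what happens afterwards.

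The root matrix is also a band matrix, whose bandwidth is the square root of its size when $m=N$. Liu and Wang [9] found a crossover of the eigenvalue statistics at $m\asymp N$ and pointed out this connection. For other non-Hermitian band models, the crossover of characteristic polynomials was established in [10]. Laws of the block norms of a right eigenvector, or separately of a left one, were obtained in [11,12]. Much earlier, Silvestrov [13] argued that eigenvectors of a disordered ring with an imaginary vector potential are exponentials of random walks, the left one compensating the right one. The overlap requires the *joint* law of both eigenvectors. We are not aware of an earlier determination of this law, or of the overlap distribution at the crossover, for any band model.

In the first part of the paper we compute the mean and the joint law at finite $N$. In the second part we let $N\to\infty$ and treat the regimes $m\ll N$, $m\asymp N$ and $m\gg N$ in turn. In the first two we condition on an eigenvalue in the bulk, and in the third we choose the eigenvalue at random. The results justify the step taken in [6] for fixed $m$ and show where it fails.

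## II. Definitions

Let $X_1,\dots,X_m$ be independent $N\times N$ matrices, $N\ge2$, with independent standard complex Gaussian entries of variance one. Block indices are taken modulo $m$. The root matrix $\mathcal R$ has the block $X_j$ in position $(j-1,j)$ and zeros elsewhere.

Almost surely the eigenvalues $\Lambda$ of $X=X_1\cdots X_m$ are distinct and non-zero, and those of $\mathcal R$ are the solutions of $w^m=\Lambda$. The blocks of the eigenvectors of $\mathcal R$ can be normalized so that
$$
X_j|R_j\rangle=w|R_{j-1}\rangle,\qquad \langle L_{j-1}|X_j=w\langle L_j|,\qquad \langle L_j|R_j\rangle=1. \tag{1}
$$
The overlap of $\Lambda$ in the rotated product $X_{j+1}\cdots X_{j+m}$ and the overlap of $w$ in $\mathcal R$ are
$$
O_j=\|L_j\|^2\|R_j\|^2,\qquad O_{\mathcal R}=\frac1{m^2}\sum_i\|L_i\|^2\sum_j\|R_j\|^2 .
$$
In particular $O_0$ belongs to $X$ itself. We introduce the right and left *profiles*
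$$
u_j=\ln\frac{\|R_j\|^2}{\|R_0\|^2},\qquad v_j=\ln\frac{\|L_j\|^2}{\|L_0\|^2},
$$
in terms of which
$$
O_j=O_0\,e^{u_j+v_j},\qquad O_{\mathcal R}=O_0\Big(\frac1m\sum_je^{u_j}\Big)\Big(\frac1m\sum_je^{v_j}\Big). \tag{2}
$$
None of these quantities depends on the choice of the root $w$. We set
$$
x=|w|^2,\qquad T=m/x,\qquad n=N-1 .
$$
Brackets $\langle\cdot\rangle$ denote the average over the matrices and over a uniformly chosen eigenvalue. The conditional law given $x$ is denoted by $P_x$, and we always use the version given by the densities below. The letter $E$ denotes averages over auxiliary variables.

## III. Mean overlap for finite $N$

We start from the generalized Schur decomposition [14]. It states that, for observables invariant under the unitary transformations $X_j\to U_{j-1}X_jU_j^\dagger$, the $X_j$ may be replaced by upper triangular Gaussian matrices weighted by $\prod_{\alpha<\beta}|\Lambda_\alpha-\Lambda_\beta|^2$. We split off the first row and apply the same statement backwards in size $n$. This gives the partial form, used for one matrix in [3]:
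$$
X_j=\begin{pmatrix}a_j&b_j\\0&Y_j\end{pmatrix},\qquad
\langle F\rangle=\frac1{N\,n!^m}\,E\big(|\det(\Lambda-Y)|^2F\big). \tag{3}
$$
Here $a_j,b_j,Y_j$ are independent standard Gaussians, $Y=Y_1\cdots Y_m$, and $\Lambda=a_1\cdots a_m$ is the chosen eigenvalue. The constant is fixed by Eq. (4) below.

Distinct minors of $Y_1\cdots Y_j$, $j\ge1$, are uncorrelated, by invariance under diagonal unitary matrices. By the Cauchy–Binet formula a minor of order $p$ has second absolute moment $(n)_p^j/\binom np$, where $(n)_p=n!/(n-p)!$. Hence
$$
E_Y|\det(\Lambda-Y)|^2=n!^m\sum_{k=1}^N\frac{|\Lambda|^{2k-2}}{(k-1)!^m}. \tag{4}
$$
Thus the numbers $g_j=|a_j|^2$ are obtained by choosing $k$ uniformly in $\{1,\dots,N\}$ and then drawing $m$ independent gamma variables of shape $k$ (cf. [15]). We write $E_k$ for the latter average. By Eq. (1),
$$
x=(g_1\cdots g_m)^{1/m},\qquad g_j=x\,e^{u_{j-1}-u_j}. \tag{5}
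$$

In the basis (3), $|R_j\rangle$ is proportional to the first basis vector $e_1$, and $\langle L_j|$ to a row $(1,\xi_j)$. Therefore
$$
O_j=1+\|\xi_j\|^2,\qquad b_j=a_j\xi_j-\xi_{j-1}Y_j. \tag{6}
$$
Iteration gives $\xi_0(\Lambda-Y)=\sum_{j=1}^m a_1\cdots a_{j-1}\,b_j\,Y_{j+1}\cdots Y_m$, so that
$$
E_b\,|\det(\Lambda-Y)|^2\|\xi_0\|^2=\sum_{j=1}^m g_1\cdots g_{j-1}\,\big\|Y_{j+1}\cdots Y_m\,\mathrm{adj}(\Lambda-Y)\big\|_{\rm HS}^2 .
$$
Put $Y'=Y_1\cdots Y_j$ and $Y''=Y_{j+1}\cdots Y_m$. The last norm is the norm of the gradient, with respect to $Y'$, of
$$
\det(\Lambda-Y'Y'')=\sum_p(-1)^p\Lambda^{n-p}\sum_{|I|=|I'|=p}\det Y'_{II'}\det Y''_{I'I}.
$$
Each minor of order $p$ has $p^2$ non-zero derivatives, and they are minors of order $p-1$ up to sign. With $k=N-p$, the mean squared gradient is
$$
\sum_{p=1}^n|\Lambda|^{2(n-p)}\,p^2\,\frac{(n)_{p-1}^j}{\binom n{p-1}}\binom np(n)_p^{m-j}
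=n!^m\sum_{k=1}^{N-1}\frac{|\Lambda|^{2k-2}}{(k-1)!^m}\,\frac{N-k}{k^{j-1}} .
$$
For any non-negative function $F$ of $g_1,\dots,g_m$ we obtain
$$
\langle O_0F\rangle=\frac1N\sum_{k=1}^NE_k\Big\{F\cdot\Big(1+(N-k)\sum_{j=0}^{m-1}\frac{g_1\cdots g_j}{k^j}\Big)\Big\}. \tag{7}
$$
The case $F=1$ is the formula conjectured in [6], which we use below as a tool:
$$
\langle O_0\rangle=1+\tfrac m2(N-1). \tag{8}
$$

Now $O_{\mathcal R}=m^{-2}\sum_{i,d}O_i\,e^{u_{i+d}-u_i}$. By cyclic symmetry its mean, also after multiplication by a function of $x$, is that of $O_0\,m^{-1}\sum_de^{u_d}$. We insert $e^{u_d}=x^d/(g_1\cdots g_d)$ into Eq. (7) and do the gamma integrals.

**Theorem 1.** *For all $m\ge1$ and $N\ge2$,*
$$
\langle O_{\mathcal R}\rangle=\frac1{mN}\sum_{k=1}^N\sum_{d=0}^{m-1}A_{kd}\Big(1+(N-k)\sum_{j=0}^{m-1}B_{kdj}\Big), \tag{9}
$$
*where, with $t=d/m$ and $0^0=1$,*
$$
A_{kd}=\frac{\Gamma(k+t)^m}{\Gamma(k)^m(k+t-1)^d},\qquad
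B_{kdj}=\Big(\frac{k+t-1}k\Big)^{\min(j,d)}\Big(\frac{k+t}k\Big)^{j-\min(j,d)} .
$$

## IV. Joint distribution for finite $N$

Let $\omega_l=e^{-x}x^l/l!$ and define
$$
Z_1=\sum_{l=0}^{n}\omega_l^m,\qquad Z_2=\sum_{0\le l<l'\le n}(l'-l)^2(\omega_l\omega_{l'})^m .
$$
By Eqs. (3)–(5), the right profile under $P_x$ has the law
$$
\nu(du)=\frac1{Z_0}\exp\Big(-x\sum_{j=1}^m\big(e^{u_{j-1}-u_j}-1\big)\Big)du_1\cdots du_{m-1},\qquad u_0=u_m=0, \tag{10}
$$
where $Z_0$ normalizes. Let $\check\nu$ be the law of $-u$. Transposing $\mathcal R$ reverses the order of the blocks and exchanges left and right eigenvectors. Since the increments in Eq. (10) are exchangeable, $v$ has the law $\check\nu$. It remains to find how $u$, $v$ and $O_0$ are coupled.

Multiplying the $X_j$ by phases, we may assume $a_j>0$ and $w=\sqrt x$. Given $x$ and $u$, the Gaussian law of the $b_j$ and $Y_j$ is weighted by $|\det(\Lambda-Y)|^2/(n!^me^{mx}Z_1)$. We change variables from $b$ to $\xi$ by Eq. (6). The Jacobian is another factor $|\det(\Lambda-Y)|^2$.

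By unitary invariance we may then set $\xi_j=\sqrt{O_j-1}\,e_1^T$ and replace $\pi^{-n}d\xi_j$ by $(O_j-1)^{n-1}dO_j/(n-1)!$. Only the first row $y$ of $Y_j$ enters $b_j$, and
$$
\|b_j\|^2+\|y\|^2=\big\|\sqrt{O_{j-1}}\,y-\theta_j\sqrt{g_jO_j}\,e_1^T\big\|^2+\frac{g_j(O_j-1)}{O_{j-1}},
$$
where
$$
\theta_j=\sqrt{(1-1/O_{j-1})(1-1/O_j)} .
$$
We therefore substitute
$$
Y_j=\mathrm{diag}\big(O_{j-1}^{-1/2},1,\dots,1\big)\big(G_j+\theta_j\sqrt{g_jO_j}\,e_1e_1^T\big), \tag{11}
$$
with $G_j$ a standard Ginibre matrix, at the cost of a factor $O_{j-1}^{-n}$. The law of the overlaps given $x$ and $u$ becomes
$$
\frac{E_G|\det(\Lambda-Y)|^4}{(n!\,(n-1)!)^m\,e^{mx}Z_1}\prod_{j}\Big(1-\frac1{O_j}\Big)^{N-2}e^{-g_j(O_j-1)/O_{j-1}}\frac{dO_j}{O_j}. \tag{12}
$$
Since $g_jO_j/O_{j-1}=xe^{v_j-v_{j-1}}$, the product in Eq. (12) equals $e^{-mx}Z_0\,V\,\check\nu(dv)\,dO_0/O_0$, with
$$
V=\prod_j(1-1/O_j)^{N-2}\,e^{g_j/O_{j-1}} . \tag{13}
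$$

We turn to the fourth moment. Write $\det(\Lambda-Y)$ as the characteristic polynomial at $w$ of the root matrix of the $Y_j$, and pull out the diagonal factors of Eq. (11). This gives $\prod_jO_j^{-1/2}\det(\mathcal A-\mathcal G)$, where $\mathcal G$ is the root matrix of the $G_j$.

The matrix $\mathcal A$ does not mix the $n$ coordinates within the blocks. On $n-1$ of them it acts as $w\mathbb 1_m$. On the first it acts as $\mathrm{diag}(\alpha_j^{-1/2})\,D\,\mathrm{diag}(\beta_j^{-1/2})$, where
$$
\alpha_j=\frac{e^{-u_j}}{\sqrt{xO_0}},\qquad\beta_j=\frac{e^{-v_j}}{\sqrt{xO_0}},\qquad D_{ij}=\delta_{ij}-\theta_j\delta_{i,j-1}.
$$

We represent $\det(\mathcal A-\mathcal G)^2$ and its conjugate as Berezin integrals over Grassmann vectors $\psi^1,\psi^2$ and $\chi^1,\chi^2$. This standard device is used for band matrices in [10]. The average over $G_j$ produces
$$
\exp\Big(-\sum_{a,b=1}^2(\bar\psi^a_{j-1}\!\cdot\chi^b_{j-1})(\bar\chi^b_j\cdot\psi^a_j)\Big)
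=E_{Q}\exp\sum_{a,b=1}^2\Big(Q_{j,ab}\,\bar\psi^a_{j-1}\!\cdot\chi^b_{j-1}-\bar Q_{j,ab}\,\bar\chi^b_j\cdot\psi^a_j\Big),
$$
where $Q_1,\dots,Q_m$ are independent $2\times2$ Ginibre matrices.

The Berezin integral now factorizes over the $n$ coordinates. Each of the last $N-2$ gives $\prod_j\det(x+Q_j^\dagger Q_{j+1})$. The first gives $S\prod_j(xO_j)^2$, where
$$
S=\det\begin{pmatrix}D\otimes\mathbb 1_2&\mathrm{diag}(\alpha_jQ_{j+1})\\-\mathrm{diag}(\beta_jQ_j^\dagger)&D^T\otimes\mathbb 1_2\end{pmatrix}. \tag{14}
$$
Grouping the upper block row $j-1$ with the lower block row $j$ makes this matrix cyclic bidiagonal with $4\times4$ blocks. Hence
$$
S=\Big(\prod_j\theta_j^2\Big)\det(\mathbb 1_4-M_m\cdots M_1),\qquad
M_j=\begin{pmatrix}1&0\\\beta_jQ_j^\dagger&1\end{pmatrix}\begin{pmatrix}\theta_j^{-1}&0\\0&\theta_j\end{pmatrix}\begin{pmatrix}1&\alpha_{j-1}Q_j\\0&1\end{pmatrix}. \tag{15}
$$
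Finally we define the normalized integral
$$
[F]=\frac{E_Q\big(F\prod_j\det(x+Q_j^\dagger Q_{j+1})^{N-2}\big)}{E_Q\prod_j\det(x+Q_j^\dagger Q_{j+1})^{N-2}} . \tag{16}
$$
Appendix B shows that its denominator is $\big(n!(n-1)!\,e^{2x}/x\big)^mZ_2$. The fourth moment in Eq. (12) is $x^{2m}[S]$ times this denominator, and we have proved the following.

**Theorem 2.** *For all $m\ge1$, $N\ge2$ and $x>0$, the law of $(u,v,O_0)$ under $P_x$ is*
$$
\mathcal N\;V\,[S]\;\nu(du)\,\check\nu(dv)\,\frac{dO_0}{O_0},\qquad\mathcal N=\frac{x^mZ_0Z_2}{Z_1}, \tag{17}
$$
*on the set where all $O_j>1$.*

By Eq. (2) this determines the joint law of $O_0,\dots,O_{m-1}$ and $O_{\mathcal R}$.

## V. Examples

For $N=m=2$, Eqs. (8) and (9) give
$$
\langle O_0\rangle=2,\qquad\langle O_{\mathcal R}\rangle=1+\frac{13\pi}{32}\approx2.28 .
$$
So the two means already differ for two $2\times2$ factors.

As a check of Eq. (17), take $m=1$, $N=2$ and put $q=1/O_0$. Then
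$$
\mathcal N=\frac{x^2e^{-x}}{1+x},\qquad V=e^{xq},\qquad[S]=q^4+\frac{4q^3}x+\frac{2q^2}{x^2}.
$$
The distribution function of $q$ is therefore $e^{x(q-1)}(xq^3+q^2)/(1+x)$. It equals one at $q=1$, and for $x\to0$ it reduces to the beta law found in [2].

## VI. Large $N$ limit of the mean

Define
$$
\lambda=\max_{0\le t\le1}\big(\ln\Gamma(1+t)-t\ln t\big)\approx0.253 .
$$
All terms of Eq. (9) satisfy
$$
A_{kd}\le e^{\lambda m},\qquad B_{kdj}\le1 . \tag{18}
$$
For $k=1$ the first bound is the definition of $\lambda$. For $k\ge2$, the inequality $\Gamma(k+t)\le k^t\Gamma(k)$ gives
$$
m^{-1}\ln A_{kd}\le \frac{t(1-t)}{1+t}<\frac15<\frac12\ln\frac\pi2\le\lambda .
$$
The second bound follows from $\ln B_{kdj}\le(tj-\min(j,d))/k\le0$.

With $t'=j/m$ and $h(t)=|t|(1-|t|)$, Stirling's formula gives, for $k\ge2$,
$$
\ln(A_{kd}B_{kdj})=\frac m{2k}\big(h(t-t')-h(t')\big)+O(m/k^2). \tag{19}
$$

Suppose first that $m/N\to\mu<\infty$, and insert a factor $\phi(x/N)$, where $\phi$ is continuous and supported in $[\epsilon,1-\epsilon]$. In each term of Eq. (9), $x$ is then the geometric mean of independent gamma variables with shapes between $k-1$ and $k+2$.

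For $k\le\epsilon N/2$, the arithmetic-geometric mean inequality and a Chernoff bound show that $x\ge\epsilon N$ has probability at most $e^{-cmN}$. By Eq. (18) these terms are negligible. For larger $k$ we have $x/k\to1$ in probability, uniformly in the term, and Eq. (19) applies. Summing over $d$ and then over $j$ gives part (a) below.

Suppose next that $\limsup m/\ln N<1/\lambda$. The terms with $k\le\ln^2N$ contribute at most $me^{\lambda m}\ln^2N=o(mN)$. In all other terms $A_{kd}B_{kdj}\to1$ uniformly. In the opposite direction, for $m\to\infty$ the term with $k=1$ and the best $d$ gives $\langle O_{\mathcal R}\rangle\ge e^{(\lambda-o(1))m}/m$. This proves part (b).

**Theorem 3.** *Let $N\to\infty$.*

*(a) If $m/N\to\mu\in[0,\infty)$ and $\phi$ is continuous with compact support in $(0,1)$, then*
$$
\frac{\langle O_{\mathcal R}\,\phi(x/N)\rangle}{mN}\to\int_0^1\phi(y)(1-y)\,\Phi(\mu/y)\,dy,\qquad
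\Phi(\tau)=\int_0^1e^{\tau h(t)/2}dt\int_0^1e^{-\tau h(t)/2}dt .
$$
*(b) The ratio $\langle O_{\mathcal R}\rangle/\langle O_0\rangle$ tends to $1$ if $\limsup m/\ln N<1/\lambda$, and to $\infty$ if $\liminf m/\ln N>1/\lambda$.*

In the variable $z=w/\sqrt N$, the planar density $(1-|z|^2)/\pi$ of [6] is thus multiplied by $\Phi(\mu/|z|^2)$, which exceeds one for $\mu>0$. The product corresponds to the terms $d=0$ alone and acquires no such factor.

## VII. Short and critical products

The threshold in Theorem 3(b) is set by the few eigenvalues nearest the origin. We now consider the *bulk*, $\epsilon N\le x\le(1-\epsilon)N$, with $\epsilon>0$ fixed. Constants $c,C$ may depend on $\epsilon$. Profiles are interpolated linearly and regarded as elements of $C[0,1]$ in the variable $t=j/m$.

We need two lemmas, proved in Appendices A and B.

**Lemma 1.** *Let $N\to\infty$ with $x$ in the bulk.*

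*(a) Under $\nu$, the variable $\max_j|u_j|/\sqrt T$ is tight. If $m\to\infty$, then $u/\sqrt T$ converges in law to a standard Brownian bridge. If $m\le N^2$, then $\max_j|u_j-u_{j-1}|\to0$ in probability. The oscillation of $u$ over a given arc of at most $\min(N,m/2)$ steps exceeds $y$ with probability at most $Ce^{-2y}$.*

*(b) If $T\to0$, then $T^2\mathcal N\to1$. If $T\ge1$, then $\mathcal N\le C$. If $T\to\tau\in(0,\infty)$ and $x\to\vartheta$ modulo $1$, then*
$$
\mathcal N\to\mathcal N_{\tau,\vartheta}=\frac{\sum_{y<y'}(y-y')^2e^{-\tau(y^2+y'^2)/2}}{\sqrt{2\pi\tau}\,\sum_ye^{-\tau y^2/2}},\qquad y,y'\in\mathbb Z+\tfrac12-\vartheta .
$$

Let $U(t)$, $0\le t\le1$, be Brownian motion on $U(2)$ with generator $\frac\tau2\nabla^2$ for the metric $\mathrm{Tr}\,AA^\dagger$. We start it from the Haar measure and condition it on $U(1)=U(0)$. Let $W$ be the winding number of $\det U(t)$, and define
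$$
[F]_{\tau,\vartheta}=\frac{E\big(e^{-2\pi i\vartheta W}F\big)}{E\,e^{-2\pi i\vartheta W}} .
$$
The denominator is positive (Appendix B).

**Lemma 2.** *Let $F$ be a product of $r$ distinct variables among the $Q_{j,ab}$ and $\bar Q_{j,ab}$.*

*(a) For all $m$, $N$ and $x$ we have $|[F]|\le(4\sqrt N)^r$.*

*(b) Let $N\to\infty$ with $x$ in the bulk and $r$ fixed. If $T\to\tau\in(0,\infty)$ and $x\to\vartheta$ modulo $1$, then replacing $Q_j$ by $\sqrt{N-x}\,U(j/m)$ and $[\cdot]$ by $[\cdot]_{\tau,\vartheta}$ changes $[F]$ by $o(N^{r/2})$, uniformly in $F$. If $T\to0$, the same holds with all $Q_j$ replaced by $\sqrt{N-x}\,U$ and an average over one Haar matrix $U$.*

We first expand $S$. The determinant $\det(\mathbb 1_4-M)$ is the alternating trace of $M$ on the 16-dimensional exterior algebra of $\mathbb C^4$. On this space, $\theta_j^2$ times the action of $M_j$ is
$$
\prod_{a,b}\big(1+\beta_j\bar Q_{j,ab}\,\mathsf E_{ab}^\dagger\big)\;\Theta_j\;\prod_{a,b}\big(1+\alpha_{j-1}Q_{j,ab}\,\mathsf E_{ab}\big). \tag{20}
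$$
Here $\mathsf E_{ab}$ replaces $e_{2+b}$ by $e_a$ in a wedge product and has norm one. The matrix $\Theta_j$ is diagonal, with entries in $\{1,\theta_j,\dots,\theta_j^4\}$.

Since $S$ is invariant under a common phase rotation of the $Q_j$, we can write $S=\sum_{k\ge0}S_k$, with $S_k$ of degree $k$ in both $Q$ and $\bar Q$. By Eq. (20), the moduli of the coefficients of $S_k$ add up to at most
$$
\frac{16}{(2k)!}\Big(4\sum_j(\alpha_j+\beta_j)\Big)^{2k}. \tag{21}
$$

The first two terms are smaller than this. Put $\delta=\det D=1-\prod_j\theta_j$, so that $\delta\le\sum_j1/O_j$. The entries of $D^{-1}$ lie in $[0,1/\delta]$, and a Schur complement in Eq. (14) gives
$$
S_0=\delta^4,\qquad S_1=\delta^4\sum_{i,j}\big((D^{-1})_{ij}\big)^2\beta_i\alpha_j\,\mathrm{Tr}\,Q_i^\dagger Q_{j+1}. \tag{22}
$$

Assume now that $T$ stays bounded, and introduce
$$
s=\frac{m(N-x)}{O_0},\qquad\text{so that}\qquad\sqrt{N-x}\,(\alpha_j,\beta_j)=\frac{\sqrt{Ts}}m\,(e^{-u_j},e^{-v_j}).
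$$
We restrict to profiles with $|u_j|,|v_j|\le H$ and $g_j\le(1+\epsilon/2)x$ for all $j$. By Lemma 1(a), the excluded set has arbitrarily small probability for large $H$ and $N$. This is true under both $P_x$ and $\nu\otimes\check\nu$, because these laws have the same marginals.

For large $N$, the condition on the $g_j$ alone implies
$$
V\le\exp\Big(-\frac{\epsilon N}3\sum_j\frac1{O_j}\Big). \tag{23}
$$
In the rest of this section constants may also depend on $H$ and on the bound for $T$. We have $V\le e^{-cs}$ and $\delta\le Cs/N$. Using $T\ge1/N$, Lemma 2(a) and Eqs. (21) and (22), we find
$$
|[S_0]|+|[S_1]|\le\frac{CT^2(s^3+s^4)}N,\qquad|[S_k]|\le\frac{(CTs)^k}{(2k)!}\quad(k\ge2). \tag{24}
$$
Lemma 1(b) gives $\mathcal N\le C/T^2$. Hence the density in Eq. (17) is at most $Cs^2e^{-cs+C\sqrt s}$, which is integrable against $ds/s$.

It remains to find the pointwise limit. By Skorokhod's representation we may assume that the profiles drawn from $\nu\otimes\check\nu$ converge uniformly. For fixed $s$, the constraint $O_j>1$ eventually holds, and
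$$
V\to\exp\Big(-s\int_0^1e^{-u-v}dt\Big).
$$
Replacing every $\Theta_j$ by the identity changes each alternating trace in the expansion by $O(\sum_j1/O_j)=O(1/N)$. By Eq. (24) we may make this replacement, and apply Lemma 2(b), term by term in $T^{-2}\sum_k[S_k]$.

If $T\to0$, the profiles tend to zero and only $S_2$ survives. For $\theta_j=1$ it equals $\det(\sum_j\alpha_{j-1}Q_j)\det(\sum_j\beta_jQ_j^\dagger)$, by Eq. (15). Thus $[S]\sim(Ts)^2$, and the limiting law of $s$ is $se^{-s}ds$.

If $T\to\tau>0$, then $M_m\cdots M_1$ becomes a uniformly bounded Euler approximation to $\mathcal M(1)$, where
$$
\frac{d\mathcal M}{dt}=\sqrt{\tau s}\begin{pmatrix}0&e^{-u(t)}U(t)\\e^{-v(t)}U(t)^\dagger&0\end{pmatrix}\mathcal M,\qquad\mathcal M(0)=\mathbb 1_4 . \tag{25}
$$
The approximation converges for every continuous loop $U$. In both cases we apply dominated convergence and then let $H\to\infty$.

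**Theorem 4.** *Let $N\to\infty$ with $\epsilon N\le x\le(1-\epsilon)N$. The following limits hold under $P_x$.*

*(a) If $m/N\to0$, then $O_{\mathcal R}/O_0\to1$ and $\max_j|O_j/O_0-1|\to0$ in probability. The variable $m(N-x)/O_{\mathcal R}$ converges in law to the distribution $se^{-s}ds$.*

*(b) If $m/x\to\tau\in(0,\infty)$ and $x\to\vartheta$ modulo $1$, then $(u,v,s)$ converges in law to the probability measure*
$$
\mathcal N_{\tau,\vartheta}\,\exp\Big(-s\int_0^1e^{-u-v}dt\Big)\,\big[\det\big(\mathbb 1_4-\mathcal M(1)\big)\big]_{\tau,\vartheta}\;\mathcal B_\tau(du)\,\mathcal B_\tau(dv)\,\frac{ds}s, \tag{26}
$$
*where $\mathcal B_\tau$ is the law of $\sqrt\tau$ times a standard Brownian bridge. In particular, jointly in law,*
$$
\frac{O_{\lfloor mt\rfloor}}{m(N-x)}\to\frac{e^{u(t)+v(t)}}s,\qquad\frac{O_{\mathcal R}}{m(N-x)}\to\frac1s\int_0^1e^{u}dt\int_0^1e^{v}dt .
$$

For $m=1$, part (a) is the inverse gamma law of [2,3]. In part (b) each profile on its own is exactly a Brownian bridge, by Lemma 1(a), although this is not apparent from Eq. (26).

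## VIII. Long products

Let $N\to\infty$ and $J=\lceil m/N\rceil\to\infty$, and choose the eigenvalue uniformly. By Eq. (5) and the gamma representation preceding it, $x/N$ becomes uniform on $[0,1]$. We may therefore work in the bulk and let $\epsilon\to0$ at the end.

Cut the cycle into $J$ arcs, each having between $N/3$ and $N$ steps. Let $\Omega$ be the event that $u$ and $v$ oscillate by at most $\ln J$ on every arc. By Lemma 1(a) it fails with $P_x$-probability $O(1/J)$. On $\Omega$, overlaps in the same arc differ by a factor of at most $J^2$. We claim that, with probability tending to one,
$$
cJ^{-6}\le O_j/N^2\le J^5\qquad\text{for all }j. \tag{27}
$$

For the upper bound, apply Eq. (8) and Markov's inequality at the first site of each arc. Except with probability $1/J$, all these overlaps are at most $N^2J^3$. On $\Omega$ this gives the bound at every site.

The lower bound is trivial if $J\ge N$, since $O_j\ge1$. Otherwise $m\le N^2$. By Lemma 1(a) we may then add the condition $g_j\le(1+\epsilon/2)x$ to $\Omega$, so that Eq. (23) holds. Put $\sigma=N\sum_j1/O_j$.

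On each arc, conjugate the matrices $M_j$ by $\mathrm{diag}(\gamma\mathbb 1_2,\mathbb 1_2)$, where $\gamma$ is the value of $e^{(u-v)/2}$ at the first site of the arc. This replaces $\alpha_j,\beta_j$ by $\gamma\alpha_j,\beta_j/\gamma$, and on $\Omega$ both are at most $J/\sqrt{xO_j}$. At each of the $J$ junctions a diagonal matrix is left over, whose action on the exterior algebra has norm at most $J^2$.

The expansion (20), Lemma 2(a) and the Cauchy–Schwarz inequality now give
$$
|[S]|\le16\,J^{2J}\exp\Big(CJ\sum_jO_j^{-1/2}\Big)\le16\,J^{2J}\exp\big(CJ^{3/2}\sqrt\sigma\big).
$$
For fixed profiles, $\sigma$ is proportional to $1/O_0$. Hence Theorem 2, Eq. (23) and the bound $\mathcal N\le C$ yield
$$
P_x\big(\Omega,\ \sigma>J^4\big)\le CJ^{2J}\int_{J^4}^\infty e^{-\epsilon\sigma/3+CJ^{3/2}\sqrt\sigma}\,\frac{d\sigma}\sigma\to0 .
$$
On $\Omega$, the arc containing $j$ contributes at least $cN^2/(J^2O_j)$ to $\sigma$. This proves Eq. (27).

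By Eqs. (2) and (27), $v_j=-u_j+O(\ln J)$ uniformly in $j$. On $\Omega$ we also have $\ln(m^{-1}\sum_je^{u_j})=\max u+O(\ln J)$, and likewise for $v$. Thus
$$
\ln(O_{\mathcal R}/O_0)=\max u-\min u+O(\ln J).
$$
Since $T\asymp J$, the error is $o(\sqrt T)$, and Lemma 1(a) gives the limit.

**Theorem 5.** *Let $N\to\infty$ and $m/N\to\infty$, and choose the eigenvalue uniformly. With probability tending to one,*
$$
\max_j|\ln(O_j/N^2)|\le7\ln(m/N).
$$
*The pair $(u,v)/\sqrt T$ converges in law to $(\mathsf B,-\mathsf B)$, where $\mathsf B$ is a standard Brownian bridge, independent of the uniform limit of $x/N$. Moreover,*
$$
\frac1{\sqrt T}\ln\frac{O_{\mathcal R}}{O_0}\to\max\mathsf B-\min\mathsf B\quad\text{in law}.
$$

The range of the bridge has Kuiper's distribution function [16],
$$
1-2\sum_{k\ge1}(4k^2y^2-1)e^{-2k^2y^2},\qquad y>0 .
$$
The relation $v\approx-u$ is the compensation anticipated in [13].

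We can now answer the question of the Introduction.

**Corollary.** *For $N\to\infty$ and a uniformly chosen eigenvalue, $O_{\mathcal R}/O_0\to1$ in probability if and only if $m/N\to0$.*

*Proof.* Sufficiency follows from Theorem 4(a), which holds along every sequence of bulk points.

Conversely, suppose that the ratio tends to one. Theorem 5 excludes a subsequence with $m/N\to\infty$. Along a subsequence with $m/N\to\mu\in(0,\infty)$, we could choose $x\in[N/3,2N/3]$ so that the ratio tends to one under $P_x$. After a further extraction, Theorem 4(b) would give $\int e^u\int e^v=1$ almost surely. But Jensen's inequality gives $\ln(\int e^u\int e^v)>\int u+\int v$ almost surely, and the right-hand side has mean zero. ∎

## IX. Conclusions

For a typical eigenvalue of a large Ginibre product, linearization preserves the overlap precisely when $m=o(N)$. At $m\asymp N$ the overlaps of the cyclic rotations form the random periodic function described by Eq. (26). For $m\gg N$ all of them stay within a power of $m/N$ of $N^2$, whereas the root overlap is larger by a factor exponential in $\sqrt{m/N}$. The extra sensitivity arises because the left and right eigenvectors of $\mathcal R$ concentrate on different parts of the cycle.

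The proofs use complex Gaussian entries, and we have not taken the limit of Eq. (17) at the origin or at the edge of the spectrum. It remains open whether the law (26) also holds for the elliptic factors considered in [6], or for the band matrices of [10,11].

## Appendix A: Proof of Lemma 1

Let $\Psi=\Gamma'/\Gamma$ and define $\kappa$ by $\Psi(\kappa)=\ln x$, so that $\kappa=x+\frac12+o(1)$. Put $\bar\omega=e^{-x}x^{\kappa-1}/\Gamma(\kappa)$. If $g$ is a gamma variable of shape $\kappa$, then $\eta=\ln(g/x)$ has mean zero and the log-concave density
$$
f(\eta)=x\bar\omega\exp\big(\kappa\eta-x(e^\eta-1)\big).
$$
Under $\nu$, the increments $u_{j-1}-u_j$ are independent copies of $\eta$ conditioned to sum to zero. The $m$-fold convolution satisfies $f^{*m}(0)=(x\bar\omega)^mZ_0$.

By Taylor's theorem, $\ln Ee^{a\eta}\le Ca^2/x$ for $|a|\le x/2$, and $\ln Ee^{a\eta}\sim a^2/(2x)$ for $a=o(x)$. So for any sequence $j\ge1$, a sum of $j$ copies of $\eta$ multiplied by $\sqrt{x/j}$ is asymptotically standard normal. Weak convergence of log-concave densities to a continuous density implies uniform convergence [17]. The local limit theorem therefore holds uniformly in $j$, and in particular
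$$
f^{*m}(0)\sim(2\pi T)^{-1/2}.
$$

Part (a) is trivial for $m=1$. For $m\ge2$, any $j\le\lceil m/2\rceil$ of the increments have a density of at most $\sup f^{*(m-j)}/f^{*m}(0)\le C$ with respect to independent copies. Kolmogorov's inequality, Donsker tightness and Chernoff's bound for the free walk thus transfer to each half of the bridge. Doob's inequality with $a=\pm4$ gives the oscillation bound. The local limit theorem identifies the finite-dimensional limits. This proves (a).

For (b), let $0\le l\le n$ and $y=l+1-\kappa$. Taylor's theorem gives $\ln(\omega_l/\bar\omega)=-\frac12\Psi'(\zeta)y^2$, with $\zeta$ between $l+1$ and $\kappa$. Hence
$$
\omega_l/\bar\omega\le e^{-\epsilon y^2/(2x)},\qquad\omega_l/\bar\omega=e^{-(1+o(1))y^2/(2x)}\quad\text{for }y=o(N). \tag{28}
$$
Write $\mathcal N=f^{*m}(0)\tilde Z_2/\tilde Z_1$, where $\tilde Z_i=Z_i/\bar\omega^{im}$.

For $T\to\tau$, dominated convergence gives $\mathcal N_{\tau,\vartheta}$. For $T\to0$, Riemann sums give $\tilde Z_1\sim\sqrt{2\pi/T}$ and $\tilde Z_2\sim2\pi/T^2$. For $T\ge1$, the inequality $(y-y')^2\le2y^2+2y'^2$ gives $\tilde Z_2\le C\tilde Z_1$. ∎

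## Appendix B: Calculation of the integral (16)

**The transfer operator.** For integers $p_1>p_2$, consider the irreducible representation of $GL(2)$ with highest weight $(p_1-1,p_2)$. Let $d_p=p_1-p_2$ be its dimension, $\mathrm{ch}_p$ its character, and $\mathcal F_p$ the span of its matrix elements. The space $L^2(U(2))$ is the orthogonal sum of all $\mathcal F_p$. The holomorphic polynomials in $Q$, with the Gaussian scalar product, are the orthogonal sum of those with $p_2\ge0$.

On $\mathcal F_p$ the Gaussian scalar product is $p_1!\,p_2!$ times the Haar one, a special case of [18]. Indeed, the two are proportional by Schur's lemma. The image of a unit highest weight vector under $Q$ has squared norm $\|Qe_1\|^{2(d_p-1)}|\det Q|^{2p_2}$. Its Haar mean is $1$, and by the QR decomposition its Gaussian mean is $p_1!\,p_2!$.

The Gaussian projection onto $\mathcal F_p$ therefore has the kernel $d_p\,\mathrm{ch}_p(Q'^\dagger Q)/(p_1!\,p_2!)$. Extracting the coefficient of $y_1^{p_1}y_2^{p_2}$ in $(y_1-y_2)(x+y_1)^{n-1}(x+y_2)^{n-1}$, we find from Weyl's formula
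$$
\det(x+Q'^\dagger Q)^{N-2}=\sum_{n\ge p_1>p_2\ge0}\frac{d_p}n\binom n{p_1}\binom n{p_2}x^{2n-1-p_1-p_2}\,\mathrm{ch}_p(Q'^\dagger Q).
$$
This is the kernel of $n!(n-1)!\,x^{-1}e^{2x}K$, where $K$ acts on $\mathcal F_p$ as $\omega_{n-p_1}\omega_{n-p_2}$ for these $p$, and as zero otherwise. Since $\mathrm{Tr}\,K^m=Z_2$, the denominator of Eq. (16) is as stated, and
$$
\Big[\prod_jf_j(Q_j)\Big]=\mathrm{Tr}(Kf_m\cdots Kf_1)/Z_2 . \tag{29}
$$

**Proof of Lemma 2(a).** Identify the two versions of $\mathcal F_p$ isometrically. Multiplication by $Q_{ab}$ raises either $p_1$ or $p_2$ by one. The block raising $p_i$ is $\sqrt{p_i+1}$ times the corresponding block of multiplication by $U_{ab}$, and the latter has norm at most one.

If $f_j=\bar f'f''$ with holomorphic monomials $f',f''$, then in Eq. (29) it acts as multiplication by $f''$ followed by the adjoint of multiplication by $f'$. Both monomials have degree at most four. Starting from the range of $K$, each variable thus costs at most $2\sqrt{N+3}\le4\sqrt N$ in norm. Hölder's inequality for Schatten norms gives (a).

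**Proof of Lemma 2(b).** Insert the decomposition into the spaces $\mathcal F_p$ between the $r$ variables in Eq. (29). The trace becomes a sum over a starting label $p$ and over at most $2^r$ closed lattice paths from $p$. Each term is a product of three factors:

1. the $m$ eigenvalues of $K$ met along the path;
2. the $r$ square roots;
3. the trace of a product of blocks of the $U_{ab}$ and $\bar U_{ab}$, which has modulus at most $d_p^2$.

Put $y_i=N-\kappa-p_i$. By Eq. (28), for bounded $T$ each term is at most $C\bar\omega^{2m}N^{r/2}|y|^2e^{-cT|y|^2}$, while $Z_2\asymp\bar\omega^{2m}/T^2$. We may therefore restrict the sum to $|y|\le H/\sqrt T$. The resulting error in $N^{-r/2}[F]$ tends to zero uniformly as $H\to\infty$.

In the restricted sum $|y|=O(\sqrt N)$. Every square root is then $(1+o(1))\sqrt{N-x}$, and the asymptotic form in Eq. (28) applies.

If $T\to0$, the first factor is $\bar\omega^{2m}e^{-T|y|^2/2+o(1)}$ for every path from $p$. The third factor, summed over these paths, is the trace of multiplication by $F(U,\dots,U)$ compressed to $\mathcal F_p$. This equals $d_p^2\int F\,dU$, because the kernel of the projection onto $\mathcal F_p$ in $L^2(U(2))$ equals $d_p^2$ on the diagonal. Dividing by $Z_2$ proves the claim.

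If $T\to\tau$, shift all labels by an integer multiple of $(1,1)$, so that $-y_i=p_i-\frac12+\vartheta+o(1)$. The shift is multiplication by a power of $\det U$ and leaves the third factor unchanged. Up to the allowed error, $K/\bar\omega^2$ is replaced by $e^{-\tau\mathcal H_\vartheta/m}$, where
$$
\mathcal H_\vartheta=\tfrac12\sum_{i=1}^2\big(p_i-\tfrac12+\vartheta\big)^2\quad\text{on }\mathcal F_p .
$$

On the universal cover of $U(2)$, the formula for the Casimir eigenvalues gives
$$
\mathcal H_\vartheta=(\det U)^{-\vartheta}\big(\tfrac14-\tfrac12\nabla^2\big)(\det U)^{\vartheta}.
$$
The kernel $e^{-t\mathcal H_\vartheta}(U,U')$ is thus $e^{-t/4}$ times the Brownian weight of the paths from $U'$ to $U$. Each path carries the phase $e^{-i\vartheta\Delta}$, where $\Delta$ is the increment of $\arg\det$ along it. Around the loop these phases multiply to $e^{-2\pi i\vartheta W}$. Hence the normalized trace is $[F]_{\tau,\vartheta}$, and
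$$
E\,e^{-2\pi i\vartheta W}=\frac{\mathrm{Tr}\,e^{-\tau\mathcal H_\vartheta}}{\mathrm{Tr}\,e^{-\tau\mathcal H_0}}>0 .\qquad∎
$$
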